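# The Exact Sample Complexity of Relative Value Learning for Average-reward Continuous State MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many simulator calls are needed to learn the relative value function of an average-reward MDP with a $d$-dimensional state space and a Lipschitz transition kernel. We give an algorithm that reaches span error $\epsilon$ with probability $1-\delta$ using
$$(C(P)+o(1))\,L^d\epsilon^{-(d+2)}\left(d\log\tfrac1\epsilon+\tfrac12\log\tfrac1\delta\right)$$
calls, where $L$ is the Lipschitz constant and $C(P)$ is an explicit functional of the MDP. The constant is locally minimax, even among fully adaptive algorithms, at every smooth MDP with densities and an almost everywhere unique optimal action. It involves only optimal actions, and it is governed by a new measure of dispersion of the next-state value rather than by its variance. The algorithm attains it by averaging each level set of the value function over a neighborhood of a different size.

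## 1 INTRODUCTION

In an average-reward Markov decision process (MDP), optimal decisions are read off from the relative value function $v^*$. When the state is continuous and the dynamics can only be simulated, learning $v^*$ is a non-parametric problem whose cost is the number of simulator calls.

Sharma, Jafarnia-Jahromi and Jain [15] treat this problem with kernel density estimation and nearest neighbors. Their main theorem gives span error $\epsilon$ using on the order of $\epsilon^{-2d}\log(1/\epsilon\delta)$ sampled states per iteration. It holds in the limit of infinitely many iterations and infinitely many next-state samples, so it does not bound the total cost. Other work on continuous average-reward models concerns quantization [8] and regret [7]. For discounted Lipschitz models, Shah and Xie [14] prove the upper bound $\widetilde O(\epsilon^{-(d+3)})$ and a lower bound with exponent $d+2$, which Zhao and Lai [17] attain up to logarithms. Maran et al. [12] treat smoother finite-horizon models. For finite average-reward MDPs, Zurek and Chen [18] obtain minimax bounds up to constant factors. None of these results gives the leading constant, or identifies the feature of a continuous MDP that determines it.

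Exact sup-norm constants are known in regression and density estimation, from Korostelev [9], Donoho [3], Korostelev and Nussbaum [10] and Gaïffas [4]. In regression they depend on the noise through its variance. That answer turns out to be too large here, because the entire next-state distribution is Lipschitz, and not only its mean (the same type of smoothness is used for conditional densities in [11]). We write the expected next value as an integral of tail probabilities, and estimate each one with its own bandwidth. Rare levels have little variance, so they can be given small neighborhoods and hence little bias.

Several tools are borrowed. Recentering value iteration at a reference function is the variance reduction of Sidford et al. [16]. Belomestny [1] uses coarse tables and total variation continuity to estimate the discounted value of one state with $\epsilon^{-2+o(1)}$ calls, and our correction step rests on the same principle. The lower bound follows the many-bumps scheme of [3, 9], with local neighborhoods in the style of Golubev [5]. That adaptive sampling does not improve Hölder regression *rates* is shown in [2].

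Our contribution is the exact leading term of the sample complexity, together with the estimator and the least favorable perturbations that produce it. The upper bound needs no transition densities, and the algorithm does not use the ergodicity coefficient.

Section 2 introduces the model and the components of the algorithm. Section 3 states the results, Sections 4 and 5 prove them, and Section 6 evaluates the constant in an example.

## 2 PRELIMINARIES

### 2.1 Exact Bellman operator

Let $(\mathcal X,\mathcal A,r,P)$ be an MDP with compact $\mathcal X\subset\mathbb R^d$, finite $\mathcal A$ and known reward $r$. Write $\lambda$ for Lebesgue measure and suppose $\lambda(\partial\mathcal X)=0$. Fix any norm on $\mathbb R^d$, and let $\omega$ be the volume of its unit ball. A *query* at $(x,a)$ returns an independent draw from $P_{x,a}=P(\cdot|x,a)$.

Put $Pg(x,a)=\int g\,dP_{x,a}$ and $span(g)=\sup g-\inf g$. For a signed measure $\mu$ of total mass zero, let $\|\mu\|_{TV}=\sup_B|\mu(B)|$. This is half the norm used in [15], and $|\int g\,d\mu|\le\|\mu\|_{TV}\,span(g)$.

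**Assumption 2.1.** *There are constants $r_{\max}$, $\Lambda>0$, $L\ge0$ and $\alpha<1$ such that, for all states and actions:*

*(a) $|r|\le r_{\max}$ and $r(\cdot,a)$ is $\Lambda$-Lipschitz.*

*(b) $\|P_{x,a}-P_{x',a}\|_{TV}\le\Lambda\|x-x'\|$.*

*(c) $\|\frac12(P_{x+u,a}+P_{x-u,a})-P_{x,a}\|_{TV}\le L\|u\|+\Lambda\|u\|^2$ whenever $x,x\pm u\in\mathcal X$.*

*(d) $\|P_{x,a}-P_{x',a'}\|_{TV}\le\alpha$.*

A kernel that is $L$-Lipschitz in total variation satisfies (b) and (c) with any $\Lambda\ge L$. In particular, Assumption 2.1 of [15] implies this one with $L=L_p/2$. Condition (c) also allows a smooth component that does not count toward $L$.

For bounded measurable $g$, the function $Pg(\cdot,a)$ is $\Lambda\,span(g)$-Lipschitz. Taking spans over state-action pairs where appropriate,
$$span(Pg)\le\alpha\,span(g),\qquad span(\max_a q-\max_a q')\le span(q-q').\tag{1}$$
So $Tv=\max_a(r+Pv)$ is a span contraction. The equation $Tv^*=J^*+v^*$ therefore has a solution, with $v^*$ unique up to a constant [6], and
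$$span(v-v^*)\le span(Tv-v)/(1-\alpha)\quad\text{for every bounded }v.\tag{2}$$
In particular $span(v^*)\le2r_{\max}/(1-\alpha)$. The action gap $\Delta=J^*+v^*-r-Pv^*$ is nonnegative and Lipschitz in $x$.

Throughout, $\delta\in(0,1/2]$ and
$$\theta=\frac1{d+1},\qquad\gamma=\frac1{\log(1/\epsilon)},\qquad\ell=d\log\frac1\epsilon+\frac12\log\frac1\delta,\qquad\eta=(1-\sqrt\gamma)\frac\epsilon2 .$$
The symbols $O(\cdot)$ and $o(\cdot)$, and the phrase "for small $\epsilon$", refer to $\epsilon\to0$ uniformly in $\delta$. In Theorem 3.1 and Section 4 they depend only on $\mathcal X$, $|\mathcal A|$, the norm and the constants in Assumption 2.1.

### 2.2 A measure of dispersion

For a bounded random variable $V$, define
$$m_V(t)=\min\{\mathbb E(V-t)_+,\ \mathbb E(t-V)_+\},\qquad\Phi(V)=\int_{\mathbb R}m_V(t)^{\theta}\,dt .$$
The minimum is the first term when $t\ge\mathbb EV$ and the second otherwise. Adding a constant to $V$ does not change $\Phi$.

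**Lemma 2.1.** *Let $V$ and $V'$ take values in an interval of length $H$.*

*(i) If their laws are within Wasserstein-1 distance $s$, then $|\Phi(V)-\Phi(V')|\le Hs^\theta$.*

*(ii) $\Phi(V)^{d+1}\le\left(\frac{d+1}{d+2}\right)^{d+1}H^d\,\mathrm{Var}(V)$.*

*(iii) $\Phi(V)^{d+1}\le(2d+4)^{d+1}\sigma^{d+2}$, where $\sigma^{d+3}=\mathbb E|V-\mathbb EV|^{d+3}$.*

See the appendix for the proof. Let $\Phi(x,a)=\Phi(v^*(Y))$ with $Y\sim P_{x,a}$. This is continuous in $x$ by (i). Define
$$C_s(P)=c_d\sum_{a\in\mathcal A}\int_{\{x:\ \Delta(x,a)\le s\}}\Phi(x,a)^{d+1}dx,\qquad c_d=\frac{(2d+4)^{d+2}}{\omega\,(d+1)^d},$$
and $C(P)=C_0(P)$. Then $C_s(P)\downarrow C(P)$ as $s\downarrow0$.

### 2.3 Approximate Bellman operator with a reference function

Given a known function $f$, the routine $\mathrm{Correct}(f,\mu,\nu)$ estimates $P(v^*-f)$ up to a constant. Let $K=\lceil\log^2(1/\epsilon)\rceil$ and $D_0=0$. Fix a $\mu$-net of $\mathcal X$ with $O(\mu^{-d})$ points. For $k=0,\dots,K-1$, each net point $z$ and each action $a$:

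1. Draw $\lceil K\mu^{-2}\rceil$ successors $Y$ of $(z,a)$.
2. For each $Y$ and $a'$, let $\widehat{Pf}(Y,a')$ be the average of $f$ over $\lceil K\nu^{-2}\rceil$ fresh successors of $(Y,a')$. No queries are made in this step if $f=0$.
3. Let $D_{k+1}(z,a)$ be the average over $Y$ of $\max_{a'}(r+\widehat{Pf}+D_k)(Y,a')-f(Y)$.

Each $D_{k+1}$ is extended to $\mathcal X$ by the nearest net point. The routine performs $\lceil8\log(8/\delta)\rceil$ independent runs, shifts each $D_K$ to vanish at a fixed pair $(x_0,a_0)$, and returns the pointwise median.

### 2.4 Function approximation using layered nearest neighbors

Suppose $f$ takes values in $I=[-H,H]$, and we want $Pf(\cdot,a)$ inside a cube $B^+\subset\mathcal X$. Let $\widehat V$ be a pilot random variable on $I$ with mean $\bar y$. Set
$$\widehat m=m_{\widehat V}+\gamma,\qquad\widehat\Phi=\int_I\widehat m(t)^\theta dt,\qquad h=\frac{(d+1)\eta}{(d+2)L\widehat\Phi},\qquad w(t)=h\,\widehat m(t)^\theta,$$
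$$\rho=\frac{(d+1)^2\ell}{\omega L^2\widehat\Phi h^{d+2}}=\frac{c_dL^d\,\widehat\Phi^{d+1}\ell}{(2\eta)^{d+2}}.\tag{3}$$
Let $k_t(u)=\mathbb I\{\|u\|\le w(t)\}/(\omega w(t)^d)$. Draw $n=\lceil\rho\lambda(B^+)\rceil$ independent uniform states $X_i\in B^+$, and one successor $Y_i\sim P_{X_i,a}$ of each. The estimate is
$$\widehat F(x,a)=\bar y+\sum_{i=1}^nU_i(x),\qquad U_i(x)=\frac{\lambda(B^+)}n\int_I\big(\mathbb I\{f(Y_i)>t\}-\mathbb I\{\bar y>t\}\big)k_t(X_i-x)\,dt.\tag{4}$$
Thus the event $\{f>t\}$ is averaged over the neighbors within distance $w(t)$ of $x$.

## 3 ALGORITHM AND THE MAIN RESULTS

The algorithm first finds a rough approximation $f$ of $v^*$ and writes $Pv^*=Pf+P(v^*-f)$. The second term is small and varies slowly, so it is cheap to learn. Nearly all queries go to the first term.

Tile $\mathbb R^d$ by cubes $B$ of side $\sqrt\epsilon$, and keep those that meet $\mathcal X$. Pick $x_B\in B\cap\mathcal X$. Let $B^+$ be the concentric cube of side $\sqrt\epsilon+\epsilon^{3/4}$. Call $B$ *interior* if $B^+\subset\mathcal X$, and a *boundary* cube otherwise. All nets below have size of minimal order.

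---

**Algorithm 1** Layered relative value learning

Input: $\epsilon,\delta,L,\Lambda$.

1. *Rough solution.* Let $D'=\mathrm{Correct}(0,\epsilon^{9/10},\epsilon)$, $q=r+D'$, $f=\max_aq$ and $H=1+r_{\max}+\|D'\|_\infty$. Keep the actions $\mathcal A_B=\{a:q(x_B,a)\ge f(x_B)-\gamma\}$.
2. *Correction.* Let $D=\mathrm{Correct}(f,\epsilon^{1/5},\epsilon^{11/10})$.
3. *Pilot.* For interior $B$ and $a\in\mathcal A_B$, draw $\lceil\ell/\epsilon\rceil$ successors of $(x_B,a)$. Let $\widehat V$ have the empirical law of their $f$-values.
4. *Layered fit.* For these $(B,a)$, compute (4) on a $\gamma\epsilon$-net of $B$, using one fresh batch per pair.
5. *Boundary fit.* For boundary $B$ and $a\in\mathcal A_B$, take an $\epsilon/(48\Lambda H)$-net of $B\cap\mathcal X$. At each net point, let $\widehat F$ be the average of $f$ over $\lceil(48H/\epsilon)^2\ell\rceil$ successors.
6. *Output.* Extend $\widehat F$ by the nearest net point in the same cube. For $x\in B\cap\mathcal X$, return $\widehat v(x)=\max_{a\in\mathcal A_B}(r+\widehat F+D)(x,a)$ and a maximizer $\widehat\pi(x)$.

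---

**Theorem 3.1.** *Let Assumption 2.1 hold with $L>0$. There is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $\delta\le1/2$, the following holds with probability at least $1-\delta$. The output satisfies $span(\widehat v-v^*)\le\epsilon$, the policy $\widehat\pi$ has average reward at least $J^*-\epsilon$, and the total number of queries is at most*
$$\big(C_{2\gamma}(P)+o(1)\big)\,L^d\epsilon^{-(d+2)}\ell .$$
*For each fixed $P$, the first factor is $C(P)+o(1)$.*

For larger $\epsilon$, run the algorithm with $\epsilon_0$. If $\lambda(\partial\mathcal X)>0$, the same proof adds $O(\lambda(\partial\mathcal X))$ to the constant. So every MDP covered by [15] receives a finite sample bound.

Lemma 2.1(ii) gives
$$C(P)\le\frac{2^{d+2}(d+1)(d+2)}{\omega}\,span(v^*)^d\sum_a\int_{\{\Delta(x,a)=0\}}\mathrm{Var}_{P_{x,a}}(v^*)\,dx.\tag{5}$$
On the unit cube with the maximum norm, this is at most $(d+1)(d+2)|\mathcal A|\,span(v^*)^{d+2}$. Lemma 2.1(iii) shows that the span can be replaced altogether by a one-step moment.

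For the converse, let $\mathcal N_\epsilon(P^0,L)$ be the set of kernels $P$ such that, for every $a$, the map $x\mapsto P_{x,a}-P^0_{x,a}$ is bounded by $\sqrt\epsilon$ and $L$-Lipschitz in $\|\cdot\|_{TV}$. Competing algorithms may be randomized, may choose each query adaptively, and may know $P^0$.

**Theorem 3.2.** *Let $(r,P^0)$ satisfy Assumption 2.1(a), (b) and (d). Suppose each $P^0_{x,a}$ has a Lebesgue density and the optimal action is unique at almost every state. Let $L>0$ and $0<C'<C(P^0)$.*

*For small $\epsilon$ and all $\delta\le1/2$, any algorithm with at most $C'L^d\epsilon^{-(d+2)}\ell$ queries has $span(\widehat v-v^*)>\epsilon$ with probability greater than $\delta$ for some $P\in\mathcal N_\epsilon(P^0,L)$. For fixed $\delta$, its worst-case failure probability tends to one.*

Call $P^0$ *smooth* if it satisfies (c) with $L=0$.

**Corollary 3.3.** *Suppose in addition that $P^0$ is smooth and $C(P^0)>0$. The least number of queries that guarantees span error $\epsilon$ with probability $1-\delta$ throughout $\mathcal N_\epsilon(P^0,L)$ is*
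$$(1+o(1))\,C(P^0)\,L^d\epsilon^{-(d+2)}\Big(d\log\frac1\epsilon+\frac12\log\frac1\delta\Big),$$
*uniformly in $\delta\le1/2$. Algorithm 1 attains it.*

Theorem 3.2 also applies within the plain class of $L$-Lipschitz kernels. If $P^0$ is $L_0$-Lipschitz with $L_0<L$, that class contains $\mathcal N_\epsilon(P^0,L-L_0)$. The upper and lower bounds then differ by the factor $(1-L_0/L)^d$, and they agree when $L_0=0$.

## 4 ANALYSIS: PROOF OF THEOREM 3.1

We show that value iteration and the pilot are negligible in both error and cost. We then bound the bias and variance of the layered fit with their exact constants.

**Error due to approximate value iteration.**

**Lemma 4.1.** *Let $\mu,\nu\in[\epsilon^2,\epsilon^{1/5}]$. For small $\epsilon$, with probability at least $1-\delta/8$, the output $D$ of $\mathrm{Correct}(f,\mu,\nu)$ satisfies*
$$span(Pf+D-Pv^*)=O\big(\mu\,span(f-v^*)+\nu\,span(f)\big).$$

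*Proof.* Consider one run. Put
$$b=span(f-v^*),\qquad E_k=span(Pf+D_k-Pv^*),\qquad v_k=\max_a(r+Pf+D_k).$$
By (1), $E_0\le b$ and $span(v_k-v^*)\le E_k$. Hence $span(v_k-f)\le E_k+b$.

Apply Hoeffding's inequality conditionally on the past. Each inner average is within $\nu\,span(f)$ of its mean, except with probability $2e^{-2K}$. Each average of $(v_k-f)(Y)$ is within $\mu(E_k+b)$ of its mean, with the same exceptional probability. There are $\epsilon^{-O(1)}$ averages, so for small $\epsilon$ all these bounds hold with probability at least $3/4$. Including the error of extension from the net,
$$\|D_{k+1}-P(v_k-f)\|_\infty\le\nu\,span(f)+(1+\Lambda)\mu(E_k+b).$$
By (1),
$$E_{k+1}\le\alpha E_k+2\nu\,span(f)+2(1+\Lambda)\mu(E_k+b).$$
For small $\epsilon$, the total coefficient of $E_k$ is at most $(1+\alpha)/2$, whose $K$-th power is at most $\epsilon^2\le\mu$. So $E_K=O(\mu b+\nu\,span(f))$.

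After shifting, every successful run is within this distance, in sup norm, of the same function $P(v^*-f)-P(v^*-f)(x_0,a_0)$. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\delta/8$. The median then obeys the same bound. □

Applying the lemma to Steps 1 and 2 gives, with probability at least $1-\delta/4$,
$$span(q-r-Pv^*)=O(\epsilon^{9/10}),\qquad span(Pf+D-Pv^*)=O(\epsilon^{11/10}).\tag{6}$$
Here we used $span(f-v^*)=O(\epsilon^{9/10})$ and $H=O(1)$, both of which follow from the first bound. From now on we condition on an outcome of these steps that satisfies (6).

For $x\in B\cap\mathcal X$ we have $f(x_B)-q(x_B,a)=\Delta(x,a)+O(\sqrt\epsilon)$. Since $\sqrt\epsilon=o(\gamma)$,
$$\{a:\Delta(x,a)=0\}\subset\mathcal A_B\subset\{a:\Delta(x,a)\le2\gamma\}.\tag{7}$$

**Error due to the pilot.**

**Lemma 4.2.** *For small $\epsilon$, with probability at least $1-\delta/8$, all interior $B$ and $a\in\mathcal A_B$ satisfy*
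$$\sup_{x\in B^+,\,t}\big|P_{x,a}(f>t)-\mathbb P(\widehat V>t)\big|\le\frac\gamma{2H},\qquad\sup_{x\in B}|\widehat\Phi-\Phi(x,a)|=O(\gamma^\theta).\tag{8}$$

*Proof.* The empirical distribution function of $n$ samples has uniform error above $s$ with probability at most $2e^{-2ns^2}$ [13]. For $s=\sqrt\epsilon$, this is at most $2e^{-2\ell}=2\epsilon^{2d}\delta$. Take a union bound over the $O(\epsilon^{-d/2})$ pairs. By Assumption 2.1(b), the first supremum is then $O(\sqrt\epsilon)$.

Together with (6), this puts $\widehat V$ within Wasserstein distance $O(\sqrt\epsilon)$ of a shift of $v^*(Y)$, $Y\sim P_{x,a}$. Now use Lemma 2.1(i) and $|\widehat\Phi-\Phi(\widehat V)|\le2H\gamma^\theta$. □

Condition also on a pilot that satisfies (8).

**Error due to function approximation with layered neighbors.**

**Lemma 4.3.** *For interior $B$, $a\in\mathcal A_B$ and $x\in B$,*
$$|\mathbb E\widehat F(x,a)-Pf(x,a)|\le\frac{d\,\eta}{d+2}+O(\epsilon^2/\gamma),\qquad\sum_i\mathbb EU_i(x)^2\le\frac{2\eta^2}{(d+2)^2\ell},$$
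*and $|U_i(x)|=O(\epsilon^2\gamma^{-2}/\ell)$, where $\widehat F$ is given by (4).*

*Proof.* We have $\gamma\le\widehat m=O(1)$ and $\gamma^\theta\le\widehat\Phi=O(1)$. Therefore
$$w(t)=O(\epsilon\gamma^{-\theta}),\qquad 1/w(t)=O(\epsilon^{-1}\gamma^{-\theta}),\qquad1/\rho=O(\epsilon^{d+2}/(\gamma\ell)).$$
These give the bound on $|U_i|$. They also show that every ball of radius $w(t)$ around $x$ lies in $B^+$.

*Bias.* Since $y-\bar y=\int_I(\mathbb I\{y>t\}-\mathbb I\{\bar y>t\})dt$ for $y\in I$, the bias equals
$$\int_I\int k_t(u)\big[P_{x+u,a}(f>t)-P_{x,a}(f>t)\big]du\,dt .$$
The kernel $k_t$ is symmetric, and $\int\|u\|k_t(u)du=\frac d{d+1}w(t)$. By Assumption 2.1(c), the absolute bias is at most
$$\frac d{d+1}Lh\widehat\Phi+O(\epsilon^2/\gamma)=\frac{d\,\eta}{d+2}+O(\epsilon^2/\gamma).$$

*Second moment.* Let $\psi(u,y)=\int_I(\mathbb I\{y>t\}-\mathbb I\{\bar y>t\})k_t(u)dt$. For $y>\bar y$,
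$$\psi(u,y)^2=2\iint_{\bar y<t<t'<H}\mathbb I\{y>t'\}k_t(u)k_{t'}(u)\,dt'dt\le2\int_{\bar y}^H\frac{1}{\omega w(t)^d}\int_t^H\mathbb I\{y>t'\}k_{t'}(u)\,dt'dt.$$
Take $y=f(Y)$ with $Y\sim P_{x+u,a}$, take expectations, and integrate over $u$. By (8), the inner integral becomes at most
$$\int_t^H\Big(\mathbb P(\widehat V>t')+\frac\gamma{2H}\Big)dt'\le\widehat m(t).$$
The case $y<\bar y$ is symmetric, with lower tails. Using $1-d\theta=\theta$ and (3),
$$\sum_i\mathbb EU_i(x)^2\le\frac2{\rho\omega}\int_I\frac{\widehat m(t)}{w(t)^d}dt=\frac{2\widehat\Phi}{\rho\omega h^d}=\frac{2\eta^2}{(d+2)^2\ell}.\qquad\square$$

**Uniform error in the span.** We bound differences of errors directly. This is what produces the coefficient $\frac12$ of $\log(1/\delta)$.

**Lemma 4.4.** *For small $\epsilon$, with probability at least $1-\delta/4$, the span of $\widehat F-Pf$ over all retained state-action pairs is at most $2\eta+o(\sqrt\gamma\,\epsilon)$.*

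*Proof.* By Hoeffding's inequality, each average in Step 5 has error at most $\epsilon/24$, except with probability $2e^{-2\ell}=2\epsilon^{2d}\delta$. There are $O(\epsilon^{-d})$ such averages, and extension adds at most $\epsilon/24$. So with probability at least $1-\delta/8$, all errors on boundary cubes are at most $\epsilon/12\le d\eta/(d+2)$.

Next consider the centered variables $\widehat F-\mathbb E\widehat F$ at interior net pairs, together with the constant $0$. Their number is $M=O((\gamma\epsilon)^{-d})$. We claim that the difference of any two is a sum of independent centered terms with total variance at most
$$s^2=\frac{4\eta^2}{(d+2)^2\ell}.$$
For different batches, this follows from independence and Lemma 4.3. Within a batch, $U_i(x)$ and $U_i(x')$ both have the sign of $f(Y_i)-\bar y$, so $(U_i(x)-U_i(x'))^2\le U_i(x)^2+U_i(x')^2$. This proves the claim.

By Bernstein's inequality, such a sum with terms bounded by $b$ exceeds $\sqrt{2s^2z}+bz$ with probability at most $e^{-z}$. Take
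$$z=\log(8M^2/\delta)\le2\ell\big(1+O(\gamma\log(1/\gamma))\big).$$
Then $bz=O(\epsilon^2\gamma^{-2})$. With probability at least $1-\delta/8$, all the differences are at most $4\eta/(d+2)+o(\sqrt\gamma\epsilon)$.

Treat the error on a boundary cube as a bias with zero noise. Two biases add $2d\eta/(d+2)+O(\epsilon^2/\gamma)$, and extension from the interior nets adds $O(\gamma\epsilon)$. The total is $2\eta+o(\sqrt\gamma\epsilon)$. □

**Proof of Theorem 3.1.** The events above hold together with probability at least $1-\delta$. By (6) and Lemma 4.4, the span of $\widehat F+D-Pv^*$ over retained pairs is at most
$$(1-\sqrt\gamma)\epsilon+o(\sqrt\gamma\epsilon)\le\epsilon .$$
By (7), every optimal action is retained. Taking maxima gives $span(\widehat v-v^*)\le\epsilon$ and $\Delta(x,\widehat\pi(x))\le\epsilon$. Summing the last inequality along a trajectory shows that $\widehat\pi$ has average reward at least $J^*-\epsilon$.

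It remains to count queries. Steps 1, 2 and 3 cost, respectively,
$$O(K^2\epsilon^{-9(d+2)/10}\ell),\qquad O(K^3\epsilon^{-(d+13)/5}\ell),\qquad O(\epsilon^{-d/2-1}\ell).$$
Each is $o(\epsilon^{-(d+2)}\ell)$ because $d\ge1$.

Step 5 costs $O(\epsilon^{-(d+2)}\ell)$ times the total volume of the boundary cubes. These cubes lie within $O(\sqrt\epsilon)$ of the compact null set $\partial\mathcal X$, so their volume is $o(1)$.

Finally, $\lambda(B^+)=(1+o(1))\lambda(B)$. By (3) and (8), Step 4 costs
$$\Big(c_d\sum_{B\text{ interior}}\ \sum_{a\in\mathcal A_B}\int_B\Phi(x,a)^{d+1}dx+o(1)\Big)L^d\epsilon^{-(d+2)}\ell .$$
By (7), the first factor is at most $C_{2\gamma}(P)+o(1)$. □

## 5 ANALYSIS: PROOF OF THEOREM 3.2

We hide small perturbations at random locations, and show that a short budget leaves many of them undecided. Constants in this section may depend on $P^0$, $L$ and $C'$. They do not depend on $\delta$ or on the algorithm.

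**The least favorable perturbation.** At each distance from its center, the perturbation moves mass from a lower tail of the value to an upper tail.

**Lemma 5.1.** *Let $V$ be bounded and $0<\rho<c_dL^d\Phi(V)^{d+1}$. There is a bounded measurable $\zeta(s,y)$, vanishing for large $s$, such that $\zeta$ and $G(u,y)=\int_{\|u\|}^\infty\zeta(s,y)ds$ satisfy*
$$\mathbb E\zeta(s,V)=0,\qquad\sup_s\tfrac12\mathbb E|\zeta(s,V)|<L,\qquad\mathbb E[VG(0,V)]>\tfrac12,\qquad\rho\int\mathbb EG(u,V)^2du<2 .$$

*Proof.* Write $\Phi=\Phi(V)$ and $\bar m=m_V(\mathbb EV)>0$. For $0<\kappa<\bar m$, let $a_\kappa<\mathbb EV<b_\kappa$ be the two solutions of $m_V=\kappa$. Put $p_\kappa=\mathbb P(V>b_\kappa)$ and $p'_\kappa=\mathbb P(V<a_\kappa)$. Both are at least $\kappa$ divided by the range of $V$. Define
$$e_\kappa(y)=\frac{\mathbb I\{y>b_\kappa\}}{p_\kappa}-\frac{\mathbb I\{y<a_\kappa\}}{p'_\kappa},\qquad Q(\kappa)=\frac1{p_\kappa}+\frac1{p'_\kappa},\qquad W(\kappa)=b_\kappa-a_\kappa,$$
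and set all three to zero for $\kappa\ge\bar m$. The tail events are nested, so direct computation gives
$$\mathbb Ee_\kappa(V)=0,\qquad\tfrac12\mathbb E|e_\kappa(V)|\le1,$$
$$\mathbb E[Ve_\kappa(V)]=W(\kappa)+\kappa Q(\kappa),\qquad\mathbb E[e_\kappa(V)e_{\kappa'}(V)]=Q(\kappa\vee\kappa').$$

The functions $b_\kappa$ and $a_\kappa$ are locally Lipschitz, with derivatives $-1/p_\kappa$ and $1/p'_\kappa$ almost everywhere. Hence $W(\kappa)=\int_\kappa^\infty Q$. Also $W(\kappa)$ is the length of $\{m_V>\kappa\}$. Therefore
$$\Phi=\int_0^\infty W(s^{d+1})ds=\int_0^\infty\kappa^\theta Q(\kappa)d\kappa=(d+1)\int_0^\infty s^{d+1}Q(s^{d+1})ds .$$

Take $\zeta(s,y)=L'e_{(s/h)^{d+1}}(y)\,\mathbb I\{s\ge s_0\}$, with $0<L'<L$ and $h,s_0>0$. This function is bounded and has the first two properties. By monotone convergence, as $s_0\downarrow0$,
$$\mathbb E[VG(0,V)]\to L'h\,\Phi\,\frac{d+2}{d+1}.$$
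Moreover,
$$\int\mathbb EG(u,V)^2du\le L^2h^{d+2}\omega\iint(s\wedge s')^d\,Q\big((s\vee s')^{d+1}\big)ds\,ds'=\frac{2\omega L^2h^{d+2}\Phi}{(d+1)^2}.$$
At $L'=L$ and $h=(d+1)/((2d+4)L\Phi)$, the two right sides equal $1/2$ and $2/(c_dL^d\Phi^{d+1})$. Choose $h$ slightly larger than this, then $L'$ close to $L$, then $s_0$ small. □

Let $(J^0,v^0)$ solve the optimality equation for $P^0$. Let $\mathcal O$ be the set of interior points of $\mathcal X$ that have a unique optimal action $a(x)$ and satisfy $\Phi(x,a(x))>0$. This set is open. On it, $\rho_*(x)=c_dL^d\Phi(x,a(x))^{d+1}$ is continuous and has integral $L^dC(P^0)$.

Fix $t\in(0,1)$ with $t^2C(P^0)>C'$. At each $x\in\mathcal O$, apply Lemma 5.1 to the law of $v^0$ under $P^0_{x,a(x)}$, with $\rho=t\rho_*(x)$. By total variation continuity, the centered versions of its strict inequalities persist on all small closed cubes centered at $x$. On such cubes we also have $\rho\ge t^2\rho_*$.

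Vitali's covering theorem now gives finitely many disjoint closed cubes $S_k\subset\mathcal O$, with associated $a_k,\rho_k,\zeta_k,G_k$, such that
$$\sum_k\rho_k\lambda(S_k)>C'L^d.\tag{9}$$
By compactness there is $\beta\in(0,1/5)$ with the following properties. On $S_k$, every action other than $a_k$ has gap at least $\beta$. For $x\in S_k$, with moments taken for $V=v^0(Y)$ and $Y\sim P^0_{x,a_k}$,
$$\tfrac12\mathbb E_x|\zeta_k(s,V)-\mathbb E_x\zeta_k(s,V)|\le L-\beta,\qquad\mathrm{Cov}_x(V,G_k(0,V))\ge\tfrac12+\beta,\qquad\rho_k\int\Gamma_k\le2(1-5\beta).\tag{10}$$
Here $\Gamma_k(u)=\sup_{x\in S_k}\mathrm{Var}_xG_k(u,V)$, which is Lipschitz with compact support. Fix $s_1$ such that every $G_k$ vanishes for $\|u\|\ge s_1$.

**A random family of MDPs.** Cut each $S_k$ into congruent cubic *cells* with side between $\epsilon/\gamma$ and $2\epsilon/\gamma$. The number $N$ of cells is of order $(\gamma/\epsilon)^d$.

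For a cell $i$ of volume $\lambda_i$, let $\Xi_i$ consist of the points of $\gamma\epsilon\mathbb Z^d$ whose ball of radius $s_1\epsilon$ lies in the interior of the cell. Then
$$|\Xi_i|=(1+o(1))\lambda_i(\gamma\epsilon)^{-d}=O(\gamma^{-2d}).$$
For a cell $i$ in $S_k$, a point $x$ of that cell and $\xi\in\Xi_i$, put
$$g_\xi(x,y)=\epsilon\Big[G_k\big(\tfrac{x-\xi}\epsilon,v^0(y)\big)-\mathbb E_xG_k\big(\tfrac{x-\xi}\epsilon,V\big)\Big].$$

Draw independent labels $\tau_i$. Each is $0$ with probability $1-\gamma$, and otherwise is uniform on $\Xi_i\times\{+,-\}$. If $\tau_i=(\xi,\pm)$, set
$$P^\tau(dy|x,a_k)=(1\pm g_\xi(x,y))\,P^0(dy|x,a_k)$$
for $x$ in cell $i$. At all other pairs, $P^\tau=P^0$. Let $T^\tau$ and $v^\tau$ be the Bellman operator and relative value function of $P^\tau$.

**Lemma 5.2.** *For small $\epsilon$, every $P^\tau$ lies in $\mathcal N_\epsilon(P^0,L)$. If two cells carry labels $(\xi,+)$ and $(\xi',-)$, then*
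$$(v^\tau-v^0)(\xi)-(v^\tau-v^0)(\xi')>\epsilon.\tag{11}$$

*Proof.* The function $g_\xi$ is centered and $O(\epsilon)$, so $P^\tau$ is a kernel within $\sqrt\epsilon$ of $P^0$.

Take $x,x'$ in one cell. By (10), changing the first argument of $G_k$ from $(x-\xi)/\epsilon$ to $(x'-\xi)/\epsilon$ changes the perturbation by at most $(L-\beta)\|x-x'\|$ in total variation. Changing the base measure and the centering adds $O(\epsilon)\|x-x'\|$. So the perturbation is $L$-Lipschitz on each cell. It vanishes on cell boundaries and outside the cells. Splitting a line segment at cell boundaries shows that it is $L$-Lipschitz everywhere.

Let $\varphi(x)=(P^\tau-P^0)v^0(x,a_k)$ on $S_k$, and $\varphi=0$ elsewhere. Since $\varphi=O(\epsilon)$ and the gaps are at least $\beta$, we have $T^\tau v^0=J^0+v^0+\varphi$.

The support of $\varphi$ has measure $O(\gamma^d)$. The densities of $P^0$ form a compact subset of $L^1$, by (b) and compactness of $\mathcal X$, so they are uniformly integrable. As $P^\tau\le2P^0$, it follows that $\|P^\tau\varphi\|_\infty=o(\epsilon)$, uniformly in $\tau$. Thus
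$$T^\tau(v^0+\varphi)=J^0+v^0+\varphi+o(\epsilon).$$
The kernel $P^\tau$ satisfies (d) with $(1+\alpha)/2$, so (2) gives $span(v^\tau-v^0-\varphi)=o(\epsilon)$. By (10), $\varphi(\xi)-\varphi(\xi')\ge(1+2\beta)\epsilon$, which proves (11). □

**Information gathered by an adaptive algorithm.** Include the algorithm's random seed in the transcript. For $\xi\in\Xi_i$, define
$$R_{\xi,\pm}=\prod_j\big(1\pm g_\xi(X_j,Y_j)\big),\qquad I_\xi=\sum_j\int g_\xi(X_j,y)^2P^0(dy|X_j,a_k),$$
where $j$ runs over the queries made in cell $i$ with action $a_k$.

The query rule contributes the same factor to the likelihood for every $\tau$. So the labels remain independent given the transcript, and
$$\mathbb P(\tau_i=(\xi,\pm)\mid\text{transcript})=\frac{\gamma R_{\xi,\pm}}{2|\Xi_i|Z_i},\qquad Z_i=1-\gamma+\frac\gamma{2|\Xi_i|}\sum_{\xi,\pm}R_{\xi,\pm}.\tag{12}$$

**Lemma 5.3.** *There is $c>0$ such that, with probability $1-o(1)$, at least $cN$ cells contain a point $\xi_i$ for which both labels $(\xi_i,\pm)$ have posterior probability at least*
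$$p=\frac{\gamma\,e^{-(1-\beta)\ell}}{4\max_i|\Xi_i|}.$$

*Proof.* Condition on $\tau_i=0$ and on the other labels. Each $R_{\xi,\pm}$ is then the final value of a mean-one martingale. Markov's inequality gives $\mathbb P(Z_i>2)\le\gamma$.

For centered $g=O(\epsilon)$ and small $\epsilon$, Taylor's theorem gives
$$\mathbb E(1\pm g)^{-\beta}\le\exp\big(\tfrac12\beta(1+2\beta)\mathbb Eg^2\big).$$
So $R_{\xi,\pm}^{-\beta}\exp(-\frac12\beta(1+2\beta)I_\xi)$ is the final value of a supermartingale started at one. Except with probability $e^{-\beta^2\ell}\le\epsilon^{d\beta^2}$,
$$\log R_{\xi,\pm}\ge-\tfrac12(1+2\beta)I_\xi-\beta\ell.\tag{13}$$

Call cell $i$ *regular* if $Z_i\le2$ and (13) holds for all its $O(\gamma^{-2d})$ nonzero labels. Unconditionally, each cell is irregular with probability at most $2\gamma+o(1)=o(1)$. By Markov's inequality, with probability $1-o(1)$ only $o(N)$ cells are irregular.

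Call a cell $i$ in $S_k$ *light* if the number $n_i$ of queries in its interior is at most $\rho_k\lambda_i\epsilon^{-(d+2)}\ell$. These thresholds are all of the same order. By (9), their sum exceeds the budget by a fixed factor. Hence a fixed positive fraction of the cells is light, on every transcript.

A Riemann sum gives $\sum_{\xi\in\gamma\epsilon\mathbb Z^d}\Gamma_k((x-\xi)/\epsilon)=\gamma^{-d}(\int\Gamma_k+O(\gamma))$, uniformly in $x$. In a light cell, (10) then yields
$$\frac1{|\Xi_i|}\sum_{\xi\in\Xi_i}I_\xi\le(1+o(1))\frac{n_i\epsilon^{d+2}}{\lambda_i}\int\Gamma_k\le2(1-4\beta)\ell .$$
Let $\xi_i$ minimize $I_\xi$ over $\Xi_i$. If the cell is also regular, (13) gives $R_{\xi_i,\pm}\ge e^{-(1-\beta)\ell}$. Substituting in (12) completes the proof. □

**Proof of Theorem 3.2.** Fix a transcript as in Lemma 5.3, and order its $cN$ or more cells by the value of $(\widehat v-v^0)(\xi_i)$. Let $N'=\lfloor cN/2\rfloor$. Suppose that one of the lowest $N'$ cells has label $(\xi_i,+)$ and one of the highest $N'$ has label $(\xi_i,-)$. Then (11) gives $span(\widehat v-v^\tau)>\epsilon$.

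By posterior independence, this event has conditional probability at least $(1-e^{-N'p})^2$. Since $e^{-\ell}=\epsilon^d\sqrt\delta$, there is $c'>0$ such that, for small $\epsilon$,
$$N'p\ge c'\gamma^{3d+1}\sqrt\delta\,e^{\beta\ell}\ge\sqrt\delta\,\epsilon^{-d\beta/2}.$$
Using $1-e^{-z}\ge z/(1+z)$, the failure probability averaged over $\tau$ is at least
$$(1-o(1))\,\frac{\delta}{(\sqrt\delta+\epsilon^{d\beta/2})^2}.$$
For small $\epsilon$ this exceeds $\delta$ for all $\delta\le1/2$. For fixed $\delta$ it tends to one. Some $P^\tau$ has failure probability at least this average. □

**Proof of Corollary 3.3.** The lower bound is Theorem 3.2. For small $\epsilon$, every $P\in\mathcal N_\epsilon(P^0,L)$ satisfies Assumption 2.1 with constants $L$, $\Lambda+L$ and $(1+\alpha)/2$. By (2), its relative value function is within $O(\sqrt\epsilon)$ of $v^0$ in span. So its gaps differ from those of $P^0$ by $O(\sqrt\epsilon)$, and its values $\Phi(x,a)$ differ by $o(1)$. Uniformly over the neighborhood,
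$$C_{2\gamma}(P)\le C_{3\gamma}(P^0)+o(1)=C(P^0)+o(1).$$
Apply Theorem 3.1, stopping the algorithm if it exceeds the resulting budget. □

## 6 A WORKED EXAMPLE

Take $\mathcal X=[0,1]$, one action and $r(x)=x$. Let the next state be uniform on $[0,s]$ with $s\le1$, whatever the current state. Then $v^*(x)=x$ and $m_V(t)=\min(t,s-t)^2/(2s)$ on $[0,s]$, so $\Phi^2=s^3/32$. Since $c_1=54$, the sample complexity over nearby $L$-Lipschitz kernels is
$$(1+o(1))\,\tfrac{27}{16}\,s^3L\,\epsilon^{-3}\ell .$$

The variance bound (5) gives $2s^2L\epsilon^{-3}\ell$. For fixed $\delta$, that is also the sample size given by Korostelev's constant [9] for regression with Lipschitz constant $L$, noise variance $s^2/12$ and sup-norm error $\epsilon/2$. It exceeds the true complexity by the factor $32/(27s)$, which is always greater than one and is unbounded as $s\to0$.

## 7 CONCLUSIONS

The limit guarantee of [15] can be replaced by a finite sample bound whose leading term is locally minimax, including the constant and the dependence on the confidence level. Solving the Bellman equation contributes only lower-order cost. The leading cost is that of one conditional expectation under the optimal actions, and it is measured by $\Phi$.

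The results have three limitations. The threshold $\epsilon_0$ is not explicit, and the $o(1)$ terms decay slowly. When optimal actions tie on a set of positive measure, the upper bound holds but we do not claim its constant is optimal. Finally, the lower bound uses total variation smoothness, so the stronger density envelope condition of [15] might permit a smaller constant at some MDPs.

## APPENDIX

**Proof of Lemma 2.1.** (i) The maps $y\mapsto(y-t)_+$ and $y\mapsto(t-y)_+$ are 1-Lipschitz, so $|m_V-m_{V'}|\le s$. Both functions vanish outside the interval, and $|a^\theta-b^\theta|\le|a-b|^\theta$.

(ii) Assume $V\in[0,H]$ is not constant, and let $\mu=\mathbb EV$. On $[0,\mu]$, the function $m_V$ is convex and vanishes at $0$, so $m_V(t)/t$ is nondecreasing. The probability density proportional to $t$ on $[0,\mu]$ stochastically dominates the one proportional to $t^\theta$. This and Jensen's inequality give
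$$\int_0^\mu m_V^\theta\le\frac{\mu^{1+\theta}}{1+\theta}\Big(\frac2{\mu^2}\int_0^\mu m_V\Big)^\theta=\frac{\mu^{1-\theta}\big(\mathbb E(\mu-V)_+^2\big)^\theta}{1+\theta}.$$
Add the symmetric bound on $[\mu,H]$. Hölder's inequality yields $\Phi(V)\le H^{1-\theta}\mathrm{Var}(V)^\theta/(1+\theta)$. Raise this to the power $d+1$.

(iii) After centering $V$, we have $m_V(t)\le\min\{\sigma,\sigma^{d+3}|t|^{-(d+2)}\}$. Integrating the $\theta$-th power gives $\Phi(V)\le(2d+4)\sigma^{1+\theta}$. □
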